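# Minimizing geodesics between shape graphs of different topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a reparametrization invariant elastic distance between connected shape graphs of different topologies and describe its geodesics. The underlying Riemannian metric is the constant-coefficient Sobolev metric of order two, with an additional curvature weight that may be arbitrarily small. Under this metric an edge can shrink to a point at finite cost, which lets a path pass from one adjacency structure to another. We prove three results for graphs in $\mathbb R^d$, $d\ge2$, with a bounded number of edges and with cycles allowed. First, the shape space is complete, any two of its elements are joined by a minimizing geodesic, and Karcher means exist. Second, every minimizing geodesic changes topology only finitely many times, and the edges involved in each change are asymptotically straight, with quadratically vanishing length. Third, no edge collapses at an interior time unless the topologies on the two sides are incompatible. As a consequence, minimizing geodesics also exist within each fixed topology, although these spaces are in general incomplete.

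**Key words.** elastic shape analysis, shape graphs, Sobolev metrics, topological changes, minimizing geodesics, Marchal's lemma.

**AMS subject classifications.** 58B20, 58E10, 49Q10, 53A04.

## 1. Introduction

Blood vessels, airways, plant roots and leaf veins are naturally modeled as *shape graphs*, that is, as finite families of curves glued at their endpoints. Two samples from the same population rarely have the same branching structure. A statistical analysis of such data therefore needs distances, geodesics and means that make sense across topologies.

For a single curve, elastic shape analysis obtains these objects from a reparametrization invariant Sobolev metric. For closed curves and metrics of order at least two, the space of curves is complete and minimizing geodesics exist [6, 15]. Sukurdeep, Bauer and Charon [16] carried this theory over to shape graphs with a fixed adjacency matrix, using scale invariant metrics. To compare graphs of different topologies, they relaxed the endpoint condition with a varifold norm and introduced weights that can erase parts of the source. The resulting registration model is asymmetric and does not define a distance. Its deformations keep the adjacency matrix of the source, so any branch to be created must be supplied in advance.

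Other frameworks do provide distances across topologies. In the spirit of the phylogenetic tree space of [5], Feragen et al. [10] glued spaces of tree-like shapes along configurations with collapsed edges and obtained a complete geodesic space. Their trees have bounded size, and each edge consists of a fixed number of landmarks. The space is thus finite dimensional and has no reparametrization invariance. Square root velocity methods have this invariance and have been developed for trees [9] and for graphs [12, 1]. The graph models use a product metric in which each edge is interpolated independently, so they do not require the cycles of intermediate graphs to close up.

We start from a property of constant-coefficient Sobolev metrics that is usually considered a defect: an open curve can shrink to a point along a path of finite length [2]. Bauer, Maor and Michor [4] showed that vanishing length is the only source of incompleteness. They obtained minimizing geodesics between sufficiently close open curves and asked about the general case. Gelman and Maor [11] determined the completion for real-valued curves. In a graph, the collapse of an edge is a change of topology, so this incompleteness can be used to connect different adjacency structures.

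### Contributions of the article

We work modulo translations with the metric

$$
\bar G_c(h,h)=\sum_k\int_{c^k} a_0|h|^2+\big(a_1+b|\kappa|^2\big)|\partial_sh|^2+a_2|\partial_s^2h|^2\,ds,
\qquad a_0\ge0,\quad a_1,a_2,b>0, \tag{1.1}
$$

where $\kappa$ is the curvature. Setting $b=0$ gives the metric used in the experiments of [16]. Curvature weights go back to [14], and to [3] for Sobolev metrics. We allow any $b>0$, and Remark 2.2 explains why we need this term.

Our first result, Theorem 3.1, is that (1.1) turns the connected shape graphs with a bounded number of edges into a single complete geodesic space in which Karcher means exist. This solves the exact, symmetric matching problem across topologies. Every intermediate shape is a graph of $H^2$ immersions, and the minimization determines which branches appear and where.

A minimizer could a priori change topology infinitely often, for instance on a Cantor set of times. Our main result, Theorem 4.1, excludes this. Every minimizer consists of finitely many smooth geodesics of fixed topology. On each side of a transition, the vanishing edges have a unique rescaled limit made of straight segments.

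Finally, Theorem 5.1 shows that a transition occurs only between topologies that are not contractions of a common admissible graph. In particular, minimizing geodesics exist within any fixed topology, with no restriction on the distance between the endpoints. This is an analogue of the non-refraction theorem for Weil–Petersson geodesics [8, 18].

The gluing construction follows [5, 10], and the existence proof extends the direct method of [6, 15]. The comparison with homogeneous paths in Section 4 is modeled on monotonicity formulas such as that of [17]. Section 5 adapts the averaging argument that Marchal used to exclude collisions in the $N$-body problem [13, 7].

### Paper structure

Section 2 defines the metric and the spaces of graphs. Section 3 formulates the matching problem and proves the existence of minimizers. Sections 4 and 5 analyze the topological changes along a minimizer, and Section 6 lists open questions. Two lemmas based on first variation formulas are proved in the appendix.

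## 2. Riemannian metrics on shape graphs of varying topology

Throughout, $d\ge2$, and we rescale (1.1) so that $a_1=1$. A dot denotes a time derivative, and relations involving one hold almost everywhere.

### 2.1. Metrics on open curves

Up to translation, an $H^2$ immersion $c:[0,1]\to\mathbb R^d$ is determined by $p=\partial_\theta c$. This derivative belongs to the open set

$$
\mathcal P=\{p\in H^1([0,1],\mathbb R^d): p(\theta)\ne0\text{ for all }\theta\}.
$$

We write $ds=|p|\,d\theta$, $T=p/|p|$ and $\kappa=\partial_sT$. The norm of $L^2(ds)$ is denoted by $\|\cdot\|$, and a bar denotes the mean with respect to $ds$. The *length*, *chord* and *bending* of the curve are

$$
\ell=\int ds,\qquad D=\int_0^1p\,d\theta=\ell\,\bar T,\qquad \varkappa=\|\kappa\|.
$$

For a tangent vector $\dot p=\partial_\theta h$, we set $u=\partial_sh=\dot p/|p|$, $\lambda=u\cdot T$ and

$$
A=\|u\|^2,\qquad B=\int a_2|\partial_su|^2+b|\kappa|^2|u|^2\,ds,\qquad e=A+B.
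$$

Since $H^1$ is an algebra, $e$ is a smooth, strong Riemannian metric on $\mathcal P$. It is invariant under $H^2$ reparametrizations and under reversal of the curve. Direct computation gives

$$
\dot\ell=\ell\bar\lambda,\qquad \dot D=\ell\bar u,\qquad A=\frac{|\dot D|^2}{\ell}+\|u-\bar u\|^2,\qquad \|\dot p\|_{L^1}\le\sqrt{\ell A}. \tag{2.1}
$$

From $\dot T=u-\lambda T$ and $|\kappa|^2ds=|\partial_\theta T|^2|p|^{-1}d\theta$ we get

$$
\partial_t(|\kappa|^2ds)=\big(2\kappa\cdot\partial_su-3\lambda|\kappa|^2\big)\,ds. \tag{2.2}
$$

Any function $f$ on the curve satisfies $\operatorname{osc}f\le\sqrt\ell\,\|\partial_sf\|$. Moreover $\|\partial_s\lambda\|\le C\sqrt B$ and $\|u\|_\infty\le\min|u|+\operatorname{osc}u$. Therefore

$$
\operatorname{osc}T\le\sqrt\ell\varkappa,\qquad
\operatorname{osc}u+\operatorname{osc}\lambda\le C\sqrt{\ell B},\qquad
\varkappa\|u\|_\infty\le C(1+\sqrt\ell\varkappa)\sqrt B. \tag{2.3}
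$$

**Lemma 2.1.** *Let $p(\cdot)$ be a locally $H^1$ path in $\mathcal P$, defined on an interval, with $L=\int\sqrt e\,dt<\infty$.*

1. *We have $|\partial_t(2\sqrt\ell)|\le\sqrt A$ and $|\dot\varkappa|\le C\sqrt B$.*
2. *If $\ell\to0$ at an end of the interval, then $\varkappa\to0$ there.*
3. *If $\ell\ge\ell_0>0$, then $\|p\|_{H^1}+\|1/|p|\|_\infty\le C$ and $\|\dot p\|_{H^1}^2\le Ce$. The constant depends only on $\ell_0$, a bound on $L$, and a bound on $\|p\|_{H^1}+\|1/|p|\|_\infty$ at one time.*

*Proof.* The first statement follows from (2.1) and (2.2). It shows that $\ell$ and $\varkappa$ are bounded and have limits at the ends of the interval. If the limit of $\varkappa$ is positive, then (2.3) gives $|\partial_t\log\ell|\le\|u\|_\infty\le C\sqrt B$ near that end, so $\ell$ cannot tend to zero.

If $\ell\ge\ell_0$, then $\|u\|_\infty\le\sqrt{A/\ell}+C\sqrt{\ell B}\le C\sqrt e$. The equation $\partial_t\log|p|=\lambda$ then bounds $\log|p|$, first in $L^\infty$ and then in $H^1$. The bound on $\varkappa$ controls $T$ in $H^1$. The third statement follows because $p=|p|T$ and $\dot p=|p|u$. ∎

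**Remark 2.2.** The bound on $\varkappa$ fails for $b=0$. In $\mathbb R^2=\mathbb C$, consider $p=(t+i\delta\theta/t)^2$ for $\delta\le t\le1$. Here $u=2/t$ is constant along the curve, so for $b=0$ we have $\int\sqrt e\,dt<4$. As $\delta\to0$, the curve at $t=1$ tends to a unit segment. The curve at $t=\delta$ has $\ell\ge1/3$ and $\varkappa^2\ge1/(2\delta^3)$.

### 2.2. Metrics on shape graphs

Fix $K\ge1$. A *type* $\mathcal A$ is a connected graph whose oriented edges are labeled by a set $E(\mathcal A)\subset\{1,\dots,K\}$. Loops, multiple edges and the one-point graph are allowed. Vertices carry no labels, so $\mathcal A$ records only which endpoints are glued, like the adjacency matrix of [16].

For $F\subset E(\mathcal A)$, the *contraction* $\mathcal A|F$ is obtained by shrinking every edge outside $F$ to a point. A *cycle* of $\mathcal A$ is a real 1-chain $z\in\mathbb R^{E(\mathcal A)}$ with zero boundary. Restriction to $F$ maps the cycles of $\mathcal A$ *onto* those of $\mathcal A|F$, because each contracted component is connected. We will refer to this as lifting a cycle.

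A *shape graph* is a tuple $c=(\mathcal A,p^1,\dots,p^K)$, with $p^k\in\mathcal P$ for $k\in E(\mathcal A)$ and $p^k=0$ otherwise, such that

$$
\sum_kz_kD^k=0\qquad\text{for every cycle }z\text{ of }\mathcal A. \tag{2.4}
$$

This condition says that the edges can be glued in $\mathbb R^d$ as $\mathcal A$ prescribes. The result is unique up to translation. Edges in $E(\mathcal A)$ are called *present*, and all quantities attached to absent edges are set to zero.

The graphs of type $\mathcal A$ form an open subset $\operatorname{Graph}(\mathcal A)$ of a Hilbert space. A tangent vector $(\dot p^k)$ determines a unique continuous vector field $h$ on the graph with $\partial_\theta h^k=\dot p^k$ and with zero mean for arc length. Modulo translations, (1.1) is the smooth, strong metric

$$
\bar G=N+\sum_ke^k,\qquad N=a_0\int|h|^2ds=a_0\min_{x\in\mathbb R^d}\int|h-x|^2ds.
$$

Note that $\|h\|_\infty\le\sum_k\|\dot p^k\|_{L^1}$. The next lemma allows us to treat $N$ as a perturbation.

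**Lemma 2.3.** *Consider two shape graphs with tangent vectors, whose types satisfy $\mathcal A|F=\tilde{\mathcal A}|F$. Write $[p]=\|p\|_{L^1}+\|\dot p\|_{L^1}$, and suppose that all $[p^k]$ and $[\tilde p^k]$ are at most $M$. Then*

$$
|N-\tilde N|\le C_M\Big(\sum_{k\in F}[p^k-\tilde p^k]+\sum_{k\notin F}\big([p^k]+[\tilde p^k]\big)\Big).
$$

*Proof.* The case $F=\emptyset$ is immediate. Otherwise, translate $h$ and $\tilde h$ so that they vanish at the initial point of one edge of $F$. Join any other point of an edge of $F$ to this base point by an arc in $\mathcal A|F$, and lift the arc to both graphs. This bounds $|h-\tilde h|$ on the edges of $F$ by a multiple of the expression in parentheses. Both fields and both minimizing translations $x$ are bounded by $KM$, and the estimate follows. ∎

Let $\mathfrak T$ be a family of types that is closed under contraction. Let $\Gamma$ be a group of label permutations and edge reversals that preserves $\mathfrak T$. We write $\mathcal S(\mathfrak T)$ for the set of shape graphs with type in $\mathfrak T$, modulo $\Gamma$ and orientation-preserving $H^2$ reparametrizations of the edges.

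The main example, denoted by $\mathcal S_K$, uses all permutations and reversals, and all types except the bouquet of $K$ loops. It contains every connected shape graph with fewer than $K$ edges. Other examples are given by the family of trees and by the family of contractions of one fixed type.

## 3. Exact matching problem

### 3.1. Paths that change topology

Let $c(t)$ be a path of shape graphs with types $\mathcal A(t)\in\mathfrak T$ and edge sets $E(t)$. We call it *admissible* if the following two conditions hold.

**(P1)** Each $\ell^k$ is continuous, $p^k$ is a locally $H^1$ path in $\mathcal P$ on $\{\ell^k>0\}$, and $\int e^k\,dt<\infty$.

**(P2)** For each $t_0$, we have $\mathcal A(t)|E(t_0)=\mathcal A(t_0)$ for all $t$ near $t_0$.

Thus the topology changes only through edges that shrink into a vertex or grow out of one. There is no restriction on how often this happens. The components of $\{\ell^k>0\}$ are the *lifetimes* of the label $k$. By (P2), $\mathcal A(t)|F$ is constant on any interval on which all edges of $F$ are present.

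By (2.1), $\sqrt{\ell^k}$ and $D^k$ are $H^1$ functions of time. Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. Hence $(\dot D^k)$ satisfies (2.4) for $\mathcal A(t)$ at almost every $t$, and $N$ is well defined and integrable. We can now state the matching problem.

> Given $[c_0],[c_1]\in\mathcal S(\mathfrak T)$, we consider
> $$
> \operatorname{dist}([c_0],[c_1])^2=\inf\mathcal J(c),\qquad \mathcal J(c)=\int_0^1\bar G_{c(t)}(\dot c,\dot c)\,dt, \tag{3.1}
> $$
> where the infimum runs over admissible paths with $c(0)=c_0$ and $c(1)\in[c_1]$.

### 3.2. Existence of minimizers

**Theorem 3.1.** *Let $\mathfrak T$ and $\Gamma$ be as above.*

1. *The infimum in (3.1) is attained whenever it is finite. The function $\operatorname{dist}$ is a complete metric on $\mathcal S(\mathfrak T)$, possibly with infinite values, and minimizers are constant speed geodesics for it.*
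2. *Any finite family $x_1,\dots,x_n$ at finite mutual distances has a Karcher mean, that is, a minimizer of $\sum_i\operatorname{dist}(x_i,\cdot)^2$.*
3. *On $\mathcal S_K$ all distances are finite.*

We write $c_j\rightharpoonup c$ if three conditions hold: $\mathcal A_j|E(\mathcal A)=\mathcal A$ for large $j$; $\ell_j^k\to0$ for absent edges of $c$; and $p_j^k\to p^k$ uniformly for present edges, once all curves are given constant speed parametrizations. Such limits are unique up to reparametrization.

**Proposition 3.2.** *Let $c_j(\cdot)$ be admissible paths with $c_j(0)=c_0$ and bounded energy. There are a subsequence and an admissible path $c(\cdot)$ starting at $c_0$ such that $c_j(t)\rightharpoonup c(t)$ for every $t$ and $\mathcal J(c)\le\liminf\mathcal J(c_j)$.*

*Proof.* We may assume that $\mathcal J(c_j)$ converges. The functions $\sqrt{\ell_j^k}$ are bounded in $H^1$, so we may also assume that $\ell^k_j\to\ell^k$ uniformly. Every lifetime either contains $0$ or begins with vanishing length. Lemma 2.1 therefore bounds $\varkappa^k_j$ uniformly.

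Let $I$ be a component of $\{\ell^k>0\}$. If $0\notin I$, choose $t_I\in I$ and reparametrize $p^k_j$, independently of time, so that it has constant speed at $t_I$. At that time $\|p_j^k\|^2_{H^1}=(\ell_j^k)^2+(\ell_j^k)^3(\varkappa_j^k)^2$ is bounded. If $0\in I$, keep the given parametrization.

In both cases, Lemma 2.1(3) bounds $p^k_j$ in $H^1(J,H^1)$ and bounds $|p^k_j|$ from below, for each compact interval $J\subset I$ and large $j$. A diagonal subsequence converges, weakly in these spaces and uniformly on $J\times[0,1]$, to a path $p^k$ in $\mathcal P$. We do this for all $k$ and $I$.

Next, consider the pairs $(F,J)$ where $J$ is a compact interval with rational endpoints on which $\ell^k>0$ for all $k\in F$. For large $j$, the type $\mathcal A_j(t)|F$ does not depend on $t\in J$. After another diagonal extraction, it is also eventually independent of $j$. We define $\mathcal A(t)\in\mathfrak T$ as the eventual value of $\mathcal A_j(t)|E(t)$, where $E(t)=\{k:\ell^k(t)>0\}$. Then (P2) holds. Condition (2.4) follows by lifting cycles to $\mathcal A_j(t)$, since the additional chords tend to zero.

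It remains to prove lower semicontinuity. On $J\times[0,1]$, the fields $u_j$ and $\partial_\theta u_j$ converge weakly in $L^2$. The products

$$
\partial_\theta T_j\otimes u_j=\partial_\theta(T_j\otimes u_j)-T_j\otimes\partial_\theta u_j
$$

are bounded in $L^2$ and converge to $\partial_\theta T\otimes u$ as distributions, hence weakly in $L^2$. The energy $\int_Je_j^k\,dt$ is a sum of squared norms of these three quantities, with uniformly convergent weights. It is therefore lower semicontinuous.

For $N$, take a pair $(F,J)$ and a measurable set $Z\subset\{t\in J:E(t)=F\}$. By (2.1), $\|\dot p^k_j\|_{L^1}\to0$ in $L^2(Z)$ for $k\notin F$. So any weak limit of the fields $h_j$ on the edges of $F$ has derivatives $\dot p^k$ and is continuous at the vertices of $\mathcal A(t)$. It differs from $h$ by a time-dependent translation, whence $\int_ZN\le\liminf\int_ZN_j$. Summing over countable partitions of the time interval completes the proof. ∎

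*Proof of Theorem 3.1.* Since $\Gamma$ is finite, we can choose a minimizing sequence whose endpoints are reparametrizations of a single graph. Proposition 3.2 then gives a minimizer. A path of zero energy is constant, so $\operatorname{dist}$ separates points. Time reversal and concatenation give symmetry and the triangle inequality. Reparametrization of time shows that $\bar G(\dot c,\dot c)$ is constant along a minimizer. Its restrictions to subintervals are again minimizers, so it is a geodesic.

Given a Cauchy sequence, pass to a subsequence with summable consecutive distances. Concatenating minimizers gives a constant speed path on $[0,1)$ that visits all its terms. Each $\ell^k$ has a limit at $t=1$. Let $F$ be the set of labels for which this limit is positive. By Lemma 2.1(3), the edges of $F$ converge in $\mathcal P$, and $\mathcal A(t)|F$ is constant near $t=1$. The path thus extends admissibly to $[0,1]$, and the sequence converges to its endpoint.

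For the second statement, let $[q_j]$ be a minimizing sequence. After extraction, we can choose representatives of the $x_i$ that are joined by minimizers to reparametrizations of $q_j$. Apply Proposition 3.2 to these $n$ sequences. All limit paths end at the same shape, which is a Karcher mean.

For the third statement, we join every graph to the one-point graph. Suppose first that the graph has at least two vertices. A small displacement of the vertices, realized by adding constants to the $p^k$, makes $D^k\ne0$ for all edges that are not loops.

The open set $\mathcal P$ is connected, and it stays connected when the subspace $\{D=0\}$ of codimension $d\ge2$ is removed. So each of these edges can be deformed into a segment with its chord never vanishing. Composing with a path of similarities keeps the chord fixed. Now multiply all these segments by $(1-t)^2$. This has finite energy and leaves a bouquet of fewer than $K$ loops.

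Such a bouquet has a free label. Open one loop by $p\mapsto p+t^2v$, with $v\neq0$ small, and close it with a new segment of chord $-t^2v$. The resulting graph has two vertices and one loop fewer, so we can repeat the procedure. ∎

## 4. Topological changes along minimizing geodesics

### 4.1. The finiteness theorem

A *transition* of an admissible path is a time at which $\mathcal A(t)$ is not locally constant.

**Theorem 4.1.** *Every minimizer of (3.1) with finite energy has finitely many transitions. Between them, it is a smooth geodesic of a manifold $(\operatorname{Graph}(\mathcal A),\bar G)$. If an edge is absent at a transition $t_0$ and present on one side of it, then on that side*

$$
D=\tau^2X+O(|\tau|^{5/2}),\qquad \ell=\tau^2|X|+O(|\tau|^{5/2}),\qquad \varkappa=O(|\tau|^{3/2}), \tag{4.1}
$$

*where $\tau=t-t_0$ and $X\in\mathbb R^d$ is nonzero.*

The proof compares the short edges with edges that grow homothetically. A first comparison identifies the edges whose length is of order $\tau^2$. A second one, restricted to the remaining labels, shows that these labels are not used at all. The difficulty is that the closure conditions couple the two groups. The errors in the second comparison must be small relative to the energy of the second group alone.

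From now on we fix a nonconstant minimizer and rescale time so that $\bar G(\dot c,\dot c)=1$. We place the time under consideration at $0$. Constants may depend on the minimizer and on this choice of origin, but not on the small times $t$ and $\tau$.

### 4.2. Estimates for short edges

We need three lemmas. The first says that bending is a negligible part of the energy of a new edge.

**Lemma 4.2.** *If the label $k$ is absent at time $0$, then for all small $t>0$,*

$$
\int_0^tB^k\,d\tau\le Ct\int_0^te^k\,d\tau,\qquad \varkappa^k(t)^2\le Ct^2\int_0^te^k\,d\tau.
$$

The second provides explicit paths that grow or straighten a short edge.

**Lemma 4.3.** *Let $p\in\mathcal P$ satisfy $\ell\le1$ and $\sqrt\ell\varkappa\le1/2$, and let $\epsilon\in[0,1]$ be the time variable.*

1. *The path $\epsilon^2|p|\big(\bar T+\epsilon^2(T-\bar T)\big)$ has chord $\epsilon^2D$ and satisfies $e\le4\ell+C\varkappa^2$.*
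2. *The path $|p|\big(\bar T+\epsilon(T-\bar T)\big)$ has chord $D$ and satisfies $e\le C\varkappa^2$.*

*Proof.* Put $\Xi=\bar T+\epsilon^2(T-\bar T)$, so that $1/2\le|\Xi|\le1$. Along the first path, arc length is comparable to $\epsilon^2ds$ and the curvature is at most $C|\kappa|$. Also

$$
u=\frac2\epsilon\,\frac{\bar T+2\epsilon^2(T-\bar T)}{|\Xi|},
$$

whose derivative in the new arc length is at most $C|\kappa|/\epsilon$. Hence $B\le C\varkappa^2$. The length is at least $\epsilon^2|D|$, so (2.1) and (2.3) give $A\le4|D|+C\varkappa^2$.

Along the second path, arc length is comparable to $ds$ and $|u|\le2\sqrt\ell\varkappa$. Both $|\partial_su|$ and the curvature are at most $C|\kappa|$, which gives the second bound. ∎

The third lemma computes the cost of moving the endpoint of an edge that grows quadratically. Its leading term is a total derivative.

**Lemma 4.4.** *Let an edge of the minimizer be absent at $0$ and satisfy $\ell\ge|X|\tau^2/2$ on $(0,t]$, where $X\ne0$. Let $\omega$ be a bounded function with*

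$$
|D/\tau^2-X|+\big|\ell/\tau^2-|X|\big|+|\dot D/\tau-2X|+\sqrt B\le\omega. \tag{4.2}
$$

*Let $\xi:[0,t]\to\mathbb R^d$ be Lipschitz, with $|\xi|\le\ell/2$ and $\zeta:=|\dot\xi|/\tau+|\xi|/\tau^2\le1$. Then there is a path $\tilde p$ in $\mathcal P$ with chord $D+\xi$, equal to $p$ whenever $\xi=0$, such that*

$$
\tilde e-e=\partial_\tau\Big(\frac{4X\cdot\xi}{|X|\,\tau}\Big)+O(\omega\zeta+\zeta^2),\qquad [\tilde p-p]\le C\tau\zeta.
$$

Lemmas 4.2 and 4.4 are proved in the appendix.

### 4.3. Proof of Theorem 4.1

By time reversal it suffices to study small positive times. For a set $S$ of labels absent at time $0$, define

$$
\rho=2\Big(\sum_{k\in S}\ell^k\Big)^{1/2},\qquad e_S=\sum_{k\in S}e^k,\qquad \mathcal E(t)=\int_0^te_S\,d\tau,\qquad W(t)=\mathcal E(t)-\frac{\rho(t)^2}t.
$$

Lemma 2.1 gives $\dot\rho^2\le e_S\le1$. Hence $\rho^2\le t\mathcal E$ and $0\le W\le t$. By (2.1),

$$
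\dot W=\sum_{k\in S}\Big(B^k+\big\|u^k-\tfrac2tT^k\big\|^2\Big)
=e_S-\frac{2\rho\dot\rho}t+\frac{\rho^2}{t^2}\ge\Big(\dot\rho-\frac\rho t\Big)^2. \tag{4.3}
$$

**Step 1: a competitor.** Suppose that all labels of $F=\{1,\dots,K\}\setminus S$ are present on $(0,t]$. We construct a path from $c(0)$ to $c(t)$ that has type $\mathcal A(t)$ on all of $(0,t]$.

Each edge of $S$ present at time $t$ follows the path of Lemma 4.3(1), with $\epsilon=\tau/t$. The other labels of $S$ stay absent. By Lemma 4.2, the new value of $\int_0^te_S$ is at most

$$
\rho(t)^2/t+Ct\,\mathcal E(t). \tag{4.4}
$$

We now restore the closure conditions. The type $\mathcal A(\tau)|F$ is constant on $(0,t]$, and we choose a spanning tree of it. For each edge $k\in F$ outside the tree, let $z^k$ be its fundamental cycle, normalized by $z^k_k=1$. Set

$$
\Delta^k=\sum_{l\in F}z^k_lD^l,\qquad \xi^k(\tau)=(\tau/t)^2\Delta^k(t)-\Delta^k(\tau).
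$$

We change the chord of this edge to $D^k+\xi^k$ and leave the tree edges unchanged. For any cycle of $\mathcal A(t)$, the contributions of $F$ and of $S$ to (2.4) are then both $(\tau/t)^2$ times their values at time $t$. So (2.4) holds.

Lifting $z^k$ to $\mathcal A(\tau)$ shows that, at each time, $\Delta^k$ equals one of finitely many linear combinations of the chords in $S$. Hence $|\Delta^k|\le C\rho^2$ and $|\dot\Delta^k|\le C\rho\sqrt{e_S}$. In particular $\xi^k(0)=\xi^k(t)=0$. With $q(\tau)=\rho(\tau)/\tau+\rho(t)/t\le2$, we obtain

$$
\zeta^k:=\frac{|\dot\xi^k|}\tau+\frac{|\xi^k|}{\tau^2}\le Cq\,(q+\sqrt{e_S}),\qquad
q^2\le\frac{4\mathcal E(t)}\tau,\qquad
\int_0^t(q+\sqrt{e_S})^2d\tau\le C\mathcal E(t). \tag{4.5}
$$

The last bound uses Hardy's inequality $\int_0^t(\rho/\tau)^2\le4\int_0^t\dot\rho^2$.

For $k\in E(0)$, we realize the new chord by $\tilde p^k=p^k+\xi^k$. The function $e(p,\dot p)$ is Lipschitz under the bounds of Lemma 2.1(3). Therefore $|\tilde e^k-e^k|+[\tilde p^k-p^k]\le C\tau\zeta^k$, whose integral is at most $Ct\mathcal E(t)$. For $k\in F\setminus E(0)$ we use Lemma 4.4, whose hypotheses are checked in Step 3.

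Next we estimate the change in $N$. We have

$$
\int_0^t\sum_{k\in S}[p^k]\,d\tau\le C\int_0^t(\rho^2+\rho\sqrt{e_S})\,d\tau\le Ct\,\mathcal E(t).
$$

The same bound holds for the new edges of $S$, which have bounded speed and energy at most $C\mathcal E(t)$. By Lemma 2.3, the integral of $N$ changes by at most $Ct\mathcal E(t)$.

The total derivative in Lemma 4.4 integrates to zero, because $\xi^k(t)=0$ and $\xi^k=O(\tau^2)$. Minimality and (4.4) now give

$$
W(t)\le Ct\,\mathcal E(t)+C\sum_{k\in F\setminus E(0)}\int_0^t\big(\omega\zeta^k+(\zeta^k)^2\big)\,d\tau, \tag{4.6}
$$

where $\zeta^k=0$ for tree edges.

**Step 2: the rescaled limit.** Take $F=E(0)$, and write $W_1$ for the corresponding function $W$. The sum in (4.6) is empty, so $W_1(t)\le Ct^2$. Summing over dyadic intervals gives

$$
\int_0^t\frac{\dot W_1^{1/2}}{\tau}\,d\tau\le Ct^{1/2},\qquad \int_0^t\frac{\dot W_1}\tau\,d\tau\le Ct.
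$$

For each label absent at $0$, we have

$$
\partial_\tau\frac D{\tau^2}=\frac1{\tau^2}\int\Big(u-\frac2\tau T\Big)ds,\qquad
\partial_\tau\frac\ell{\tau^2}=\frac1{\tau^2}\int T\cdot\Big(u-\frac2\tau T\Big)ds.
$$

Since $\ell\le\tau^2$, both expressions are bounded by $\dot W_1^{1/2}/\tau$. So $D^k/\tau^2$ converges to a vector $X^k$, with error $O(\tau^{1/2})$. Likewise $\ell^k/\tau^2$ converges at this rate. Its limit is $|X^k|$, because $0\le\ell-|D|\le\ell\operatorname{osc}T=O(\tau^4)$.

It follows that (4.2) holds with $\omega=C(\tau^{1/2}+\dot W_1^{1/2})$. This function is bounded by (4.3), and

$$
\int_0^t\frac{\omega^2}\tau\,d\tau\le Ct. \tag{4.7}
$$

**Step 3: there are no smaller edges.** Now let $S$ consist of the labels absent at $0$ for which $X^k=0$. All other labels are present for small $\tau>0$. By Step 2, $\rho(\tau)\le C\tau^{5/4}$, so $q$ and $\zeta^k$ are $O(t^{1/4})$. Lemma 4.4 therefore applies to the edges of $F\setminus E(0)$ when $t$ is small. By (4.5) and (4.7),

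$$
\int_0^t(\zeta^k)^2\le Ct^{1/2}\mathcal E(t),\qquad
\int_0^t\omega\zeta^k\le C\Big(\int_0^t\omega^2q^2\Big)^{1/2}\mathcal E(t)^{1/2}\le Ct^{1/2}\mathcal E(t).
$$

Thus (4.6) gives $W\le Ct^{1/2}\mathcal E$. Since $\mathcal E=W+\rho^2/t$, this yields $W\le Ct^{-1/2}\rho^2$ for small $t$. By (4.3),

$$
\Big|\frac{\rho(t)}t-\frac{\rho(t/2)}{t/2}\Big|
\le\int_{t/2}^t\frac{\dot W^{1/2}}\tau\,d\tau
\le\Big(\frac{W(t)}t\Big)^{1/2}\le Ct^{1/4}\,\frac{\rho(t)}t.
$$

Iterating this inequality gives

$$
\frac{\rho(t)}t\prod_{j\ge0}\big(1-C(2^{-j}t)^{1/4}\big)\le\lim_{\tau\to0}\frac{\rho(\tau)}\tau=0.
$$

The product is positive for small $t$, so $\rho(t)=0$.

Hence $E(t)$, and with it $\mathcal A(t)$, is constant for small $t>0$. Every edge that appears has $X^k\neq0$ and satisfies (4.1), by Step 2 and Lemma 4.2. Transitions have no accumulation point, so there are finitely many. Between them, the path minimizes the energy of a smooth, strong metric on a Hilbert manifold, and so it is a smooth geodesic. ∎

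The same comparison shows that our distance locally agrees with the Riemannian distance of each fixed topology.

**Corollary 4.5.** *For every $c_0$ there is $r>0$ with the following property. If $c_1$ has as many edges as $c_0$ and $\operatorname{dist}([c_0],[c_1])<r$, then no minimizer between them has a transition.*

*Proof.* Parametrize a minimizer by unit speed on $[0,t]$, with $t<r$. For small $r$, Lemma 2.1 shows that no edge of $c_0$ disappears, so $E(t)=E(0)$. In Step 1 with $F=E(0)$ we then have $\rho(t)=0$, and Lemma 4.2 is not needed. We obtain $\mathcal E(t)\le Ct\mathcal E(t)$, where $C$ depends on $c_0$ but not on the minimizer. Thus $\mathcal E(t)=0$ for small $r$. ∎

## 5. Absence of unnecessary collapses

Theorem 4.1 leaves open whether an edge can shrink to a point and grow back, or whether a new edge can appear midway while nothing else changes. Both are excluded by the next result.

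**Theorem 5.1.** *Let $t_0$ be an interior transition of a minimizer of (3.1). Let $\mathcal A_-$ and $\mathcal A_+$ be its types just before and just after $t_0$. Then no type of $\mathfrak T$ has both $\mathcal A_-$ and $\mathcal A_+$ as contractions. In particular, some edges vanish at $t_0$ and some edges appear at $t_0$.*

A straight edge $p=\varphi'(\theta)Z(t)$, with a fixed reparametrization $\varphi$, has chord $Z$ and satisfies $e=|\dot Z|^2/|Z|$. Theorem 4.1 reduces the proof to the following statement about such edges.

**Lemma 5.2.** *Let $\mathcal Z\subset(\mathbb R^d)^S$ be a linear subspace that is invariant under the diagonal action of $\mathrm{SO}(d)$. Let $X,Y\in\mathcal Z$, not both zero. Then some Lipschitz path $Z:[-1,1]\to\mathcal Z$ from $X$ to $Y$ satisfies*

$$
I(Z):=\sum_k\int_{\{Z^k\ne0\}}\frac{|\dot Z^k|^2}{|Z^k|}\,d\tau<4\sum_k\big(|X^k|+|Y^k|\big).
$$

*Proof.* We may assume that $X\ne0$. The right-hand side equals $I(Z_0)$, where $Z_0=\tau^2X$ for $\tau\le0$ and $Z_0=\tau^2Y$ for $\tau\ge0$. Choose a smooth function $\chi$ that vanishes at $\pm1$ and equals $1$ on $[-1/2,1/2]$. Following Marchal, we average over the perturbations

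$$
Z=Z_0+\delta\chi^2RX,
$$

where $\delta>0$ is small and $R\in\mathrm{SO}(d)$ is distributed according to Haar measure.

Components with $X^k=0$ are unchanged. For the other components, the change of energy on $|\tau|\ge1/2$ is $O(\delta)$. This includes the case $Y^k=0$, where the integrand for $\tau>0$ is $4\delta|X^k|\dot\chi^2$.

Let $v$ be uniformly distributed on the unit sphere, let $n$ be a fixed unit vector, and put

$$
m(x)=\mathbb E\,|xn+v|^{-1},\qquad \Phi(L)=\int_0^L\big(x^2m(x^2)-1\big)\,dx.
$$

Suppose that $X^k$ and $Y^k$ are nonzero. The substitution $\tau=x(\delta|X^k|/|Y^k|)^{1/2}$ shows that the expected change on $[0,1/2]$ is $4(\delta|X^k||Y^k|)^{1/2}\Phi(L)$, where $L\to\infty$ as $\delta\to0$. If $Y^k=0$, there is no change on this interval. On $[-1/2,0]$ the same formula holds with $X^k$ in place of $Y^k$.

It therefore suffices to show that $\Phi(L)\le-2/5$ for $L\ge1$. The expected gain is then of order $\sqrt\delta$ and exceeds the cost $O(\delta)$.

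For $d\ge3$, the function $|\cdot|^{-1}$ is superharmonic. Since also $m(x)=\mathbb E|n+xv|^{-1}$, we get $m(x)\le\min(1,1/x)$ and $\Phi(L)\le-2/3$.

For $d=2$ and $0\le x<1$, Parseval's identity applied to $(1+xe^{i\phi})^{-1/2}$ gives

$$
m(x)=1+\sum_{j\ge1}\beta_jx^{2j},\qquad \beta_j=16^{-j}\binom{2j}j^2\le\frac1{\pi j}.
$$

Moreover $m(x)=m(1/x)/x$, so the integrand of $\Phi$ is positive for $x>1$. Hence

$$
\Phi(L)\le\Phi(\infty)=-\frac23+\sum_{j\ge1}\beta_j\Big(\frac1{4j+3}+\frac1{4j-1}\Big)
\le-\frac23+\sum_{j\ge1}\frac1{2\pi j^2}=-\frac23+\frac\pi{12}<-\frac25 .
$$

∎

*Proof of Theorem 5.1.* Use unit speed and put $t_0=0$. Suppose that $\mathcal A_\pm$ are contractions of $\mathcal A\in\mathfrak T$. Then $\mathcal A|E(0)=\mathcal A(0)$, and near time $0$ the chords satisfy (2.4) for $\mathcal A$.

Let $S=E(\mathcal A)\setminus E(0)$. Let $\mathcal Z$ be the space of chord vectors that satisfy (2.4) for all cycles of $\mathcal A$ supported in $S$. Theorem 4.1 provides limits $X,Y\in\mathcal Z$ of $(D^k/\tau^2)_{k\in S}$ from the left and from the right, and they are not both zero. By Lemma 2.1,

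$$
\int_{-t}^te_S\,d\tau\ge\frac4t\sum_{k\in S}\big(\ell^k(-t)+\ell^k(t)\big)=4t\sum_{k\in S}\big(|X^k|+|Y^k|\big)+O(t^{3/2}). \tag{5.1}
$$

We construct a competitor on $[-t,t]$. For each label of $S$ present at both times $\pm t$, reparametrize its whole path after time $t$ so that $|p^k|/\ell^k$ is the same function at both times. This changes neither the remaining energy nor the final shape.

The edges of $S$ now pass through three stages.

1. During a time $t^{3/2}$, straighten them at fixed chords by Lemma 4.3(2). During another time $t^{3/2}$, move their chords linearly from $D^k(-t)$ to $t^2X^k$. By (4.1), both motions have length $O(t^{3/2})$, and hence energy $O(t^{3/2})$.
2. During a time $2t-4t^{3/2}$, follow $t^2Z$, where $Z$ is given by Lemma 5.2. The energy is $tI(Z)+O(t^{3/2})$.
3. Reach the edges at time $t$ by reversing the first construction, with $Y$ in place of $X$.

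The new chords $\tilde D^k$ stay in $\mathcal Z$, and $[p^k]+[\tilde p^k]=O(t)$ for $k\in S$.

Choose a spanning tree of $\mathcal A(0)$ and lift its fundamental cycles to cycles $z^k$ of $\mathcal A$. To each edge $p^k$ of $\mathcal A(0)$ outside the tree, add the constant

$$
\xi^k=-\sum_{l\in S}z^k_l(\tilde D^l-D^l),
$$

which vanishes at $\pm t$. Every cycle of $\mathcal A$ is a combination of the $z^k$ and a cycle supported in $S$, so (2.4) holds. The new path is admissible, since its types are contractions of $\mathcal A$.

We have $|\xi^k|+|\dot\xi^k|=O(t)$. So these corrections cost $O(t^2)$, and by Lemma 2.3 so does the change in $N$. By (5.1), the total energy changes by at most

$$
t\Big(I(Z)-4\sum_k(|X^k|+|Y^k|)\Big)+O(t^{3/2}).
$$

This is negative for small $t$, which contradicts minimality. Finally, if no edge vanished or no edge appeared, one of $\mathcal A_\pm$ would be a contraction of the other. ∎

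**Corollary 5.3.** *Let $c_0$ and $c_1$ lie in the same connected component of $\operatorname{Graph}(\mathcal A)$. Among paths in $\operatorname{Graph}(\mathcal A)$ from $c_0$ to a reparametrization of $c_1$, there is one of least energy, and it is a smooth geodesic.*

*Proof.* Let $\mathfrak T$ be the family of contractions of $\mathcal A$, and let $\Gamma$ be trivial. Theorem 3.1 gives a minimizer, which has type $\mathcal A$ near both endpoints. By Theorem 5.1 it has no interior transition. ∎

The proof of Theorem 3.1(3) shows that $\operatorname{Graph}(\mathcal A)$ is incomplete as soon as $\mathcal A$ has two vertices. For a single edge, Corollary 5.3 gives minimizing geodesics between any two unparametrized open curves modulo translations. It thus answers the analogue, for the metric (1.1), of the question raised in [4].

## 6. Conclusion and outlook

We have shown that a second-order elastic metric can describe changes of geometry and of topology within one complete geodesic space. Each optimal deformation is a finite chain of smooth geodesics of fixed topology, and consecutive topologies are always incompatible. The chain is part of the solution, so no phantom branches need to be chosen in advance.

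Some limitations remain. Our proofs require $b>0$, and we do not know what survives for $b=0$, where the compactness argument fails by Remark 2.2. The distance may depend on the bound $K$ on the number of edges. Some bound is needed for completeness, since otherwise one could attach infinitely many segments of rapidly decreasing length. Geodesics might nevertheless exist without it. Lastly, Theorem 4.1 gives no explicit bound on the number of transitions. Such a bound would reduce (3.1) to finitely many problems with a prescribed sequence of topologies, to which spline discretizations like that of [16] could be adapted.

## Appendix A. Proofs of Lemmas 4.2 and 4.4

Consider an edge path with bounded $\ell$ and $\varkappa$. We use variations $\delta p=gp+|p|v$, where $g(t,\theta)$ is scalar and $v(t)\in\mathbb R^d$ does not depend on $\theta$. Put $\mu=g+v\cdot T$. Then $\delta(ds)=\mu\,ds$, and (2.2) gives $\delta(|\kappa|^2ds)=(2g-3\mu)|\kappa|^2ds$. Differentiating $u=\dot p/|p|$, the definition of $B$, and (2.1), we find

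$$
\delta u=\dot g\,T+\dot v+\lambda v-(v\cdot T)u, \tag{A.1}
$$

$$
\delta B=\int a_2\big(2\partial_su\cdot\partial_s\delta u-\mu|\partial_su|^2\big)+b|\kappa|^2\big(2u\cdot\delta u+(2g-3\mu)|u|^2\big)\,ds, \tag{A.2}
$$

$$
\delta A=2\bar u\cdot\delta\dot D-|\bar u|^2\delta\ell+\int2(u-\bar u)\cdot\delta u+\mu|u-\bar u|^2\,ds. \tag{A.3}
$$

We will repeatedly use (2.3) and the bound $|\int(u-\bar u)\cdot w\,ds|\le\ell^2\|\partial_su\|\,\|\partial_sw\|$.

The variations below are generated by flows on $\mathcal P$ with $g$ bounded in $H^1$ and $v$ bounded. Along such a flow, $\log|p|$ has bounded derivative and $\|p\|_{H^1}$ grows at most exponentially. The flow therefore stays in $\mathcal P$, and $\ell$ and $\varkappa$ change by bounded factors.

### Proof of Lemma 4.4

For each $\tau$, solve $\partial_\epsilon p_\epsilon=|p_\epsilon|\xi/\ell_\epsilon$ with $p_0=p$, and put $\tilde p=p_1$. Then $D_\epsilon=D+\epsilon\xi$ and $\partial_\epsilon\ell_\epsilon=\bar T_\epsilon\cdot\xi$. Thus $\ell_\epsilon$ is comparable to $\tau^2$, and $\varkappa_\epsilon\le C\tau$ by Lemma 2.1. We now drop the index $\epsilon$.

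Here $g=0$ and $v=\xi/\ell$, so $|v|\le C\zeta$. By (A.1),

$$
\delta u=\dot\xi/\ell+(\lambda-\bar\lambda)v-(v\cdot T)u.
$$

It follows that $\|\partial_s\delta u\|\le C\zeta\sqrt B$ and $\varkappa\|\delta u\|_\infty\le C\zeta(1+\sqrt B)$. Hence (A.2) and the integral in (A.3) are $O(\zeta(B+\sqrt B))$. Gronwall's inequality gives $\sqrt B\le C(\omega+\zeta)$ for $0\le\epsilon\le1$. Therefore

$$
\partial_\epsilon e=2\bar u\cdot\dot\xi-|\bar u|^2\,\bar T\cdot\xi+O(\omega\zeta+\zeta^2).
$$

Put $n=X/|X|$. By (4.2), we have $\tau\bar u=2n+O(\omega+\zeta)$ and $\bar T=n+O(\omega+\zeta)$ for all $\epsilon$. So the first two terms equal $4n\cdot\dot\xi/\tau-4n\cdot\xi/\tau^2$, up to the same error. Integration in $\epsilon$ proves the energy formula and shows that $e$ stays bounded.

Finally, $\|\partial_\epsilon p\|_{L^1}=|\xi|$ and $\|\partial_\epsilon\dot p\|_{L^1}\le|\dot\xi|+2|v|\sqrt{\ell A}\le C\tau\zeta$. ∎

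### Proof of Lemma 4.2

Consider a lifetime that begins with vanishing length, and shift time so that it begins at $0$. Define

$$
\mathcal B(t)=\int_0^tB\,d\tau,\qquad \sigma(t)=\int_0^t\ell^3\,d\tau,\qquad y=\ell^{3/2}\varkappa.
$$

By Lemma 2.1 and $e\le1$,

$$
\ell\le t\int_0^te\,d\tau\le t^2,\qquad \varkappa^2\le Ct\mathcal B\le Ct^2,\qquad \operatorname{osc}T\le Ct^2. \tag{A.4}
$$

We work within the lifetime and for $t\le t_*$. The small number $t_*$ and the constants in Steps 1–3 do not depend on the lifetime.

**Step 1: variations that fix the chord.** Let $f\in H^1([0,1],\mathbb R)$ and $V=\overline{fT}$. The vector field $p\mapsto fp-|p|V$ preserves $D$. Apply its flow to $p(t)$ for the time $\epsilon\psi(t)$. Here $\psi$ is Lipschitz and constant near $0$, and it vanishes from some time on, before $t_*$ and before the end of the lifetime. If the edge collapses again before $t_*$, we also allow $\psi\equiv1$.

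These variations are admissible and leave all other edges unchanged. In (A.1) we have $g=\psi f$, $v=-\psi V$ and $\dot V=\overline{fu}-\bar\lambda V$. Thus

$$
\delta u=\dot\psi\,(fT-V)+\psi w,\qquad w=(V\cdot T)u-\overline{fu}-(\lambda-\bar\lambda)V.
$$

In particular $\|\partial_sw\|+\varkappa\|w\|_\infty\le C\|f\|_\infty\sqrt B$. Since $0\le1-T\cdot\bar T\le\frac12(\operatorname{osc}T)^2$, we also have

$$
\delta\ell=\psi\int f\,(1-T\cdot\bar T)\,ds=O\big(|\psi|\|f\|_\infty\ell^2\varkappa^2\big).
$$

So the term $|\bar u|^2\delta\ell$ of (A.3) is $O(|\psi|\|f\|_\infty\ell^2B)$.

Because the chord is fixed and $h$ has zero mean,

$$
\delta N=a_0\int\big(2h\cdot\delta h+\mu|h|^2\big)\,ds,
$$

where the integral is over this edge only. The field $\delta h$ vanishes at both ends of the edge and satisfies

$$
\partial_s\delta h=\dot\psi\,(fT-V)+\psi\big(fu-\overline{fu}-(\lambda-\bar\lambda)V\big).
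$$

On the edge, $|h|\le C$ and $\operatorname{osc}h\le\sqrt\ell$. Consequently $\int\mu|h|^2ds=O(|\delta\ell|+|\psi|\|f\|_\infty\ell^{3/2})$.

Collecting terms gives $\delta\bar G=2\dot\psi\,\Pi_f+2\psi R_f$. The coefficients are linear in $f$ and satisfy

$$
\Pi_f=a_2\int\partial_su\cdot\partial_s(fT)\,ds+O\Big(\|fT-V\|_\infty\big((\varkappa+\ell^{3/2})\sqrt B+\ell^2\big)\Big), \tag{A.5}
$$

$$
|R_f|\le C\|f\|_\infty\big(B+\ell^{3/2}\big). \tag{A.6}
$$

Where $\psi$ is constant, the same estimates give $|\partial_\epsilon A|+|\partial_\epsilon B|\le CB$ along the flow. Gronwall's inequality then bounds $A$ and $B$, and hence $\partial_\epsilon\bar G$, uniformly for $|\epsilon|\le1$. The remaining times form a compact subset of the lifetime. We may therefore differentiate the energy under the integral.

Minimality gives $\int(\dot\psi\Pi_f+\psi R_f)\,dt=0$. Since $\psi$ need not vanish at $0$, this means that

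$$
\Pi_f(t)=\int_0^tR_f\,d\tau. \tag{A.7}
$$

Both sides are continuous in $f\in H^1$. By separability, (A.7) holds for almost every $t$ simultaneously for all $f$. If the edge collapses again before $t_*$, the choice $\psi\equiv1$ also shows that $R_f$ has integral zero over the lifetime.

**Step 2: the tangential component.** Put $\nu=T\cdot\partial_su$. At a given time, choose $f$ with $f(0)=0$ and $\partial_sf=\nu$, so that $\|f\|_\infty\le\sqrt\ell\|\nu\|$. The leading term of (A.5) is then $a_2\|\nu\|^2+O(\|f\|_\infty\varkappa\sqrt B)$. Using (A.4)–(A.7) and $\int_0^t\ell^{3/2}\le\sqrt{t\sigma}$, we obtain

$$
\|\nu\|\le C\big(t\mathcal B+t^{3/2}\sqrt\sigma+t^2\sqrt B+\ell^{5/2}\big). \tag{A.8}
$$

**Step 3: the choice $f=1$.** Now $g=\psi$, $|\mu|\le|\psi|\ell\varkappa^2$ and $\varkappa\|w\|_\infty\le Ct^2\sqrt B$. Since $\bar T=T+O(t^2)$ and $T\cdot\kappa=0$,

$$
\partial_sw=\partial_su-(\nu+u\cdot\kappa)T+O\big(t^2(|\partial_su|+|\kappa||u|)\big).
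$$

Inserting this into (A.2), (A.3) and the formula for $\delta N$ gives

$$
R_1=B+O\big(\|\nu\|\sqrt B+t^2B+\ell^{5/2}\sqrt B+\ell^2\varkappa^2\big).
$$

We integrate, using (A.4), (A.8), $B\le1$ and the Cauchy–Schwarz inequality:

$$
\int_0^tR_1\,d\tau=\mathcal B+O\big(t^2(\mathcal B+\sigma)\big). \tag{A.9}
$$

On the other hand, (A.5) gives

$$
\Pi_1\le(1+Ct^2)\,\varkappa\sqrt{a_2B}+Ct^2y. \tag{A.10}
$$

Finally, (2.2) yields $y\dot y=\ell^3\int\big(\kappa\cdot\partial_su-\tfrac32(\lambda-\bar\lambda)|\kappa|^2\big)ds$. Therefore

$$
|\dot y|\le(1+Ct^2)\,\ell^{3/2}\sqrt{B/a_2}. \tag{A.11}
$$

**Step 4: a monotone quantity.** Let $U$ be the open set of times at which $\mathcal B>\sigma$ and $\mathcal B^2>y$. On $U$ we have $y\le\mathcal B$, so (A.7), (A.9) and (A.10) imply

$$
\mathcal B\le(1+Ct^2)\,\varkappa\sqrt{a_2B}. \tag{A.12}
$$

Take $t_*$ small. Multiplying (A.11) and (A.12) gives $\mathcal B|\dot y|\le2yB$. Squaring (A.12) gives $\ell^3\mathcal B^2\le2a_2y^2B$, and hence $\ell^3\le2a_2yB\le B$. So on $U$, the ratio $y/\mathcal B^2$ is nonincreasing and the difference $\mathcal B-\sigma$ is nondecreasing. A path that enters $U$ therefore stays there until $t_*$ or until the end of the lifetime.

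Suppose that the edge collapses again before $t_*$. The integral of $R_1$ over its lifetime vanishes, so (A.9) gives $\mathcal B<\sigma$ at the final time. Thus $U$ is empty, and $\mathcal B\le\sigma+\sqrt y$ throughout the lifetime.

For any other lifetime, suppose that $U$ is nonempty. By (A.12) there is $t_1\in U$ with $y(t_1)>0$. Monotonicity gives $\mathcal B^2\le Cy$ on $U\cap(0,t_1)$. Whether or not $U$ is empty, it follows that $\mathcal B\le\sigma+C\sqrt y$ for small $t$.

Young's inequality gives $\sqrt y\le\ell+\varkappa^2$. With (A.4), both cases yield

$$
\mathcal B(t)\le Ct\int_0^te\,d\tau. \tag{A.13}
$$

In the first case this holds on the whole lifetime, with a uniform constant.

Now return to a label that is absent at the original time $0$. If one of its lifetimes begins at $0$, then (A.13) is the first claim of the lemma. Otherwise, only finitely many of its lifetimes have duration at least $t_*$ or contain the final time, and none of these meets $(0,t)$ for small $t$. Summing (A.13) over the remaining lifetimes proves the first claim. The second follows from $\varkappa^2\le Ct\mathcal B$. ∎
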